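# On the Limits of Adversarial Policy Switching in Stochastic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy switching agent repeatedly computes the best worst-case payoff that a fixed policy secures from the current state. We ask how much of this changing security level the agent can actually obtain. The setting is a finite-horizon Markov game with payoffs in $[0,1]$, played against one unknown, fixed member of a finite policy set. We first show that the published guarantee for monotone switching fails when transitions are stochastic. We then determine, for every nondecreasing Lipschitz function of the security level, the exact worst-case amount by which an agent must fall short of it in expectation. For the level itself, this amount is $1/e$.

The lower bound applies to every strategy and uses two base policies, with a growing horizon and opponent set. With exponential horizon and exponentially many opponents, it holds even for the level at one fixed time. A randomized form of monotone switching matches the bound, even against the highest level ever reached. We also show that the optimal shortfall with a simulator of known accuracy $\delta<1/2$ is $2\delta+(1-2\delta)/e$. With $m$ opponents and a known game, the largest obtainable fraction of the expected level at every stopping time is $1/m$.

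## 1 Introduction

When a game is too large to solve, an agent can keep a few complete policies and use simulation to choose among them as play unfolds. Matching the best policy for the initial state is easy, since the agent need only follow it. The purpose of switching is to also benefit from better prospects that appear later. We study how far this is possible.

For MDPs, Chang, Givan, and Chong (2004) showed that greedy switching matches the best base policy from every state. Chang (2006) and Sailer, Buro, and Lanctot (2007) considered the minimax version for games. King, Fern, and Hostetler (2013) showed that this version can be arbitrarily bad. They proposed *monotone switching*, which changes policy only when the minimax value sets a new record. In deterministic games their rule does as well as every minimax value it encounters.

Worst-case objectives are known to be dynamically inconsistent without a rectangularity assumption (Epstein and Schneider 2003). Benyamine et al. (2026) proved that, for compact convex uncertainty sets, rectangularity is necessary for uniformly optimal policies to exist under all rewards. Iancu, Petrik, and Subramanian (2015) bound how well a consistent risk measure can approximate an inconsistent one. Safe re-solving (Burch, Johanson, and Bowling 2014) preserves the guarantee held at the initial state. These results do not say how closely the best strategy can follow a recomputed minimax value.

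We answer that question exactly. We begin with a counterexample to the monotone switching theorem. Our main contribution is a construction that limits all strategies, including those with full knowledge of the game. We then give a matching switching rule, and finish with tight bounds for inaccurate simulators and small opponent sets.

Our formula has classical relatives. The constant $1/e$ is the largest advantage of a prophet over a gambler on sequences in $[0,1]$ (Hill and Kertz 1983). Our integral is a bounded form of the price of a lookback option (Dawid et al. 2011). Those results compare against a maximum known only in hindsight. We show that an unknown opponent forces the same loss against a benchmark with no hindsight, one for which the loss in MDPs is zero.

## 2 Switching Guarantees

We consider finite zero-sum Markov games with horizon $H$ and states $S_0,\dots,S_H$, where time is part of the state. The final state determines a cost in $[0,1]$, and the agent's *payoff* $X$ is one minus this cost. The finite sets $\Pi$ and $\Phi$ contain possibly stochastic policies for the agent and the opponent. The opponent follows one $\phi\in\Phi$ throughout.

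Let $V(\pi,\phi)(s)$ be the expected payoff of a policy pair from state $s$. The *security level* at time $t$ is

$$Y_t=\max_{\pi\in\Pi}\min_{\phi\in\Phi}V(\pi,\phi)(S_t).$$

Thus $1-Y_t$ is the minimax cost, and $Y_H=X$. A maximizing $\pi$ is a *minimax policy*.

A *strategy* is any randomized rule that chooses actions from the history of states and of both players' actions. It may depend on the game and on $\Phi$, and it need not be built from $\Pi$. It is not told $\phi$.

Monotone switching adopts the minimax policy at time $0$ and whenever the estimated security level exceeds all its earlier values. Estimates are *$\delta$-accurate* if they are always within $\delta$ of $V$. In our notation, the published guarantee is the following.

**Claim 2.1** (King, Fern, and Hostetler 2013, Theorem 3.1). *In every Markov game, monotone switching with $\delta$-accurate estimates has $E[X]\ge Y_0-2\delta$ against every $\phi\in\Phi$.*

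The claim holds when transitions and policies are deterministic. In general it does not.

**Proposition 2.2.** *For every $\eta\in(0,1)$ there is a game with $|\Pi|=|\Phi|=2$ and $Y_0\ge1-\eta$ in which monotone switching with exact estimates has worst-case payoff at most $\eta$.*

*Proof.* Take states $s_1,\dots,s_n$, starting at $s_1$, and numbers $\eta>q_1>\dots>q_n>\eta/2$. The two base policies play the constant actions $0$ and $1$. At $s_j$, action $j \bmod 2$ *gambles* and the other action *finishes*.

Finishing wins (payoff $1$) against $\phi_1$ and loses (payoff $0$) against $\phi_2$. Gambling loses with probability $q_j$. Otherwise it wins against $\phi_2$ and moves to $s_{j+1}$ against $\phi_1$, where $s_{n+1}$ is a win. The policy that gambles at $s_j$ finishes at the next state, so the payoffs from $s_j$ are

| | $\phi_1$ | $\phi_2$ |
|---|---|---|
| policy that gambles at $s_j$ | $1-q_j$ | $1-q_j$ |
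| policy that finishes at $s_j$ | $1$ | $0$ |

The security level $1-q_j$ sets a record at every step, so monotone switching always gambles. Its payoff against $\phi_1$ is at most $(1-\eta/2)^n$, which is below $\eta$ for large $n$. □

The original induction checks that each switch leaves the agent above its initial security level. The induction hypothesis, however, controls only an average over states. A switch at a favorable state can give up the surplus that was compensating for the unfavorable ones.

To ask what can be guaranteed instead, fix a nondecreasing Lipschitz *target* $g:[0,1]\to\mathbb R$. We would like a payoff of $g(y)$ when the security level reaches $y$. We measure the *shortfall* of a strategy in three ways, with $\tau\le H$ ranging over stopping times of the history:

$$R^{\rm fix}_g=\max_{\phi,\,t}E[g(Y_t)-X],\qquad R^{\rm stop}_g=\max_{\phi,\,\tau}E[g(Y_\tau)-X],$$

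$$R^{\max}_g=\max_{\phi}E\big[g(\max_t Y_t)-X\big].$$

Clearly $R^{\rm fix}_g\le R^{\rm stop}_g\le R^{\max}_g$.

The two known positive cases concern $g(y)=y$. In deterministic games, monotone switching has $R^{\max}_g=0$. With one opponent, greedy switching makes $Y_t$ a submartingale, so $R^{\rm stop}_g=0$.

For the general case, define the continuous function

$$\Psi_g(y)=g(y)-y+y\int_y^1\frac{g'(u)}{u}\,du,\qquad \Psi_g(0)=g(0).$$

**Theorem 2.3.** *Let $0\le a<1$. For each of the three shortfalls,*

$$\sup_{\text{games with }Y_0\ge a}\ \ \inf_{\text{strategies}}\ R_g\;=\;\max_{a\le y\le1}\Psi_g(y).$$

Section 3 proves the lower bound and Section 4 the upper bound. Table 1 lists some values.

| Target $g(y)$ | Optimal shortfall |
|---|---|
| $y$ | $1/e$ |
| $\lambda y$, with $\lambda>0$ | $\lambda e^{-1/\lambda}$ |
| $y^2/2$ | $0$ |
| $cy^2$, with $c>1/2$ | $(2c-1)^2/(4c)$ |

*Table 1: Theorem 2.3 with $a=0$. No constant fraction of the security level can be guaranteed, but half its square can.*

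The theorem also shows that the promise made by a fixed policy cannot be strengthened. If $g(a)=a>0$, then $\Psi_g(a)>0$ unless $g$ is constant on $[a,1]$. So a target that retains the initial level $a$ in full can ask for nothing more at any higher level.

## 3 A Lower Bound for All Strategies

**Theorem 3.1.** *Let $1\le k<m$ be integers and let $y=k/m$. There are two games, each with $|\Pi|=2$ and $Y_0\ge y$, such that the following hold for every target $g$ and every strategy.*

1. *In the first game, $|\Phi|=m$, $H\le2m$, and $R^{\rm stop}_g\ge\Psi_g(y)-3/\sqrt m$.*
2. *In the second game, $|\Phi|$ and $H$ are $m^{O(m)}$, and $R^{\rm fix}_g\ge\Psi_g(y)-5/\sqrt m$.*

The idea is to make the opponents dangerous one at a time. A switch protects the agent against the newest threat, but exposes it again to all the earlier ones. A good guarantee is therefore always available, although the agent can keep only the last few that it accepts.

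**Common structure.** Both games have $n=m-k$ rounds, and the state records the public history. Put $y_j=k/(m-j)$.

In each round the agent plays $0$ or $1$. This move is a *switch* if it differs from the previous round's move, taken to be $0$ before round 1. Otherwise it is a *hold*. The two base policies are the constant ones.

The opponent sees the move and then *attacks* or *passes*. An attack leads to an absorbing loss, and $n$ passes lead to an absorbing win. Each opponent is *named* in at most one round, before the agent moves. It behaves as follows in round $j$.

- After a hold, it attacks if and only if it was named in round $j$.
- After a switch, it attacks with probability $1-y_j$ if it was named in round $j$ or earlier. If it has not been named, it passes.

The games differ in how naming occurs, but they share the following property. All opponents start out *eligible*, and only eligible opponents can be named. In play against an opponent that is eligible before round $j$, that opponent is named in round $j$ with probability $1/(m-j+1)$, and otherwise stays eligible.

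No opponent attacks before it is named. Hence, under any strategy, the round $\rho$ in which the actual opponent is named satisfies

$$\Pr(\rho=j)=1/m\quad(1\le j\le n),\qquad \Pr(\rho=\infty)=y.$$

**Lemma 3.2.** *We have $Y_0\ge y$. Moreover, let $\tau$ be the time of the agent's move in round $\rho$, or any time after the win if $\rho=\infty$. Then, for every strategy and every opponent,*

$$E[g(Y_\tau)]\ge\Psi_g(y)+y.$$

*Proof.* Always holding wins exactly when $\rho=\infty$, so $Y_0\ge y$.

At the agent's move in round $j$, one base policy switches now and holds afterward. Against an opponent already named, it wins with probability $y_j$. Against an eligible opponent, it wins with probability

$$\prod_{i=j+1}^n\frac{m-i}{m-i+1}=y_j.$$

Against any other opponent it wins surely. The security level is therefore at least $y_j$. Since $g(k/v)$ is nonincreasing in $v$,

$$E[g(Y_\tau)]\ge\frac1m\sum_{i=k}^{m-1}g(k/i)+y\,g(1)\ge y\int_y^1\frac{g(u)}{u^2}\,du+y\,g(1).$$

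Integration by parts shows that the right side equals $\Psi_g(y)+y$. □

**Lemma 3.3.** *Fix any sequence of $n$ holds and switches. Let $p_j$ be the probability that an opponent named in round $j$ never attacks. Then $\sum_j p_j\le3\sqrt m$.*

*Proof.* If round $j$ is a hold, then $p_j=0$. If it is the $r$-th switch counted from the end, then $p_j$ is a product of $r$ distinct numbers $y_i$. Thus

$$p_j\le\prod_{i=0}^{r-1}\frac{k}{k+i}.$$

Let $q=\lceil\sqrt k\,\rceil$. This product is at most $1$ for $r\le q$, and at most $(k/(k+q))^{r-q}$ for $r>q$. Summing over $r$ gives at most $q+k/q\le2\sqrt k+1\le3\sqrt m$. □

In particular, if the sequence of moves is independent of $\rho$, then

$$E[X]\le y+3/\sqrt m. \tag{1}$$

**The first game.** There are $m$ opponents. Before each round, chance publicly names one of those not yet named, uniformly at random. The horizon is $2n+1$.

*Proof of Theorem 3.1(1).* Draw the opponent uniformly. Draw the naming order and the strategy's random seed in advance. Until an attack occurs, the agent's observations are the same against all opponents. The order and the seed therefore determine the sequence of moves it makes as long as the game continues.

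The opponent's position in the order is independent of both the order and the seed. So (1) holds on average, and hence for some opponent. For that opponent, let $\tau$ be the time of the agent's move in the round where it is named, or $H$ if it is never named. Lemma 3.2 completes the proof. □

**The second game.** We now replace this stopping time by a constant. Each opponent will be named, if at all, at its own fixed date. The schedule of rounds must then conceal which round falls on that date. We use gaps on widely separated scales, a device also used to hide ranks by Gravin, Sun, and Tang (2023).

For $0\le j\le n$, let

$$N_j=m^{2(n-j)},\qquad I_j=\{N_j+1,\dots,2N_j\}.$$

Time is divided into *dates* of three steps each, with date $d$ beginning at time $3d$. Round $j$ occupies the first two steps of date $T_j$. The opponent announces $T_j$ in the last step of date $T_{j-1}$, where $T_0=0$, subject to $1\le T_j-T_{j-1}\le2N_{j-1}$. All other steps are idle. A horizon of $12N_0$ suffices.

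There is an opponent $\phi_\ell$ for each $\ell\in I_0$. It is eligible before round $j$ if $\ell-T_i\in I_i$ for all $i<j$. It is named in round $j$ if it is eligible and $T_j=\ell$. It makes its announcements as follows.

- If eligible, it announces $T_j=\ell$ with probability $1/(m-j+1)$. Otherwise it announces $T_j=\ell-D$, with $D$ uniform on $I_j$.
- If not eligible, it draws $T_j-T_{j-1}$ uniformly from $I_{j-1}$.

These announcements are legal because $2N_j\le N_{j-1}$. They also give the required naming probabilities.

*Proof of Theorem 3.1(2).* Against $\phi_\ell$, either round $\rho$ takes place at date $\ell$, or $\rho=\infty$ and the game is won before that date. Lemma 3.2 therefore gives, for every $\ell$,

$$E[g(Y_{3\ell})]\ge\Psi_g(y)+y. \tag{2}$$

Now draw $\ell$ uniformly from $I_0$. We can generate in advance the schedule that is followed until an attack. Draw $\rho$ and $D_0,\dots,D_n$ independently, with $D_j$ uniform on $I_j$, and set $\ell=D_0$. The gaps are

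$$\Delta_j=T_j-T_{j-1}=D_{j-1}-D_j\,\mathbf 1[j<\rho].$$

Indeed, $\ell-T_j=D_j$ for $j<\rho$, and $T_\rho=\ell$ if $\rho$ is finite. For $j>\rho$, the variable $D_{j-1}$ has not been used before.

Condition on $\rho$ and reveal the gaps in reverse order. The gaps after $\Delta_j$ are functions of $D_j,\dots,D_n$. Given these variables, $\Delta_j$ is uniform on $I_{j-1}$ shifted by at most $2N_j$. Its total variation distance from the uniform law on $I_{j-1}$ is thus at most $2N_j/N_{j-1}=2/m^2$. Summing over $j$, the whole schedule is within distance $2/m$ of a product law that does not depend on $\rho$.

The schedule and the strategy's seed determine its sequence of moves. Under the product law, (1) applies. Under the true law, the average payoff is therefore at most $y+3/\sqrt m+2/m$. Some $\phi_\ell$ holds the agent to this payoff, and subtracting from (2) proves the claim. □

Letting $m\to\infty$, with $k/m\ge a$ tending to a maximizer of $\Psi_g$ on $[a,1]$, proves the lower bound in Theorem 2.3.

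## 4 Randomized Monotone Switching

In Proposition 2.2, monotone switching responds to each tiny improvement with a certain change of policy. We instead let the probability of changing reflect the size of the improvement.

To cover inexact simulation, suppose that at each time $t\le H$ the agent has a candidate policy $\hat\pi_t$ and a *certificate* $L_t\in[0,1]$. By this we mean that

$$V(\hat\pi_t,\phi)(S_t)\ge L_t\quad\text{for all }\phi\in\Phi.$$

With exact simulation, $\hat\pi_t$ is the minimax policy and $L_t=Y_t$. Define the nondecreasing weight

$$w(y)=1-\int_y^1\frac{g'(u)}{u}\,du.$$

Let $b$ be the least point of $[a,1]$ with $w(b)\ge0$. On $[b,1]$ we have $0\le w\le1$ and $\Psi_g(y)=g(y)-y\,w(y)$. By continuity, $w(b)=0$ if $b>a$.

The agent stores its current policy $\pi_t$ and the record $r_t=\max(b,L_0,\dots,L_t)$. It starts with $\pi_0=\hat\pi_0$. At later times there are two cases.

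- If $w(r_t)=w(r_{t-1})$, it keeps its policy.
- If $w(r_t)>w(r_{t-1})$, it adopts $\hat\pi_t$ with probability $1-w(r_{t-1})/w(r_t)$, and otherwise keeps its policy.

For $g(y)=y$ and $a=0$, we get $b=1/e$ and $w(y)=1+\ln y$. For $g(y)=y^2/2$, we get $w(y)=y$.

The update is weighted reservoir sampling (Chao 1982) applied to records. The potential in the following proof is adapted from the lookback hedges of Dawid et al. (2011). Here it must also account for the effect of each switch on the future trajectory.

**Theorem 4.1.** *If $L_0\ge a$, then against every $\phi\in\Phi$, randomized monotone switching satisfies*

$$E\big[g(\max_t L_t)-X\big]\le\max_{a\le y\le1}\Psi_g(y).$$

*Proof.* Fix $\phi$, and let

$$x_t=V(\pi_t,\phi)(S_t),\qquad U_t=g(r_t)-w(r_t)\,x_t.$$

At time $0$, either $r_0=L_0\le x_0$, or $r_0=b>a$ and $w(r_0)=0$. In both cases $U_0\le\Psi_g(r_0)$.

For $t\ge1$, let $x_t^-=V(\pi_{t-1},\phi)(S_t)$. Condition on everything preceding the switching decision at time $t$. We claim that

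$$E[U_t\mid\cdot\,]\le g(r_{t-1})-w(r_{t-1})\,x_t^-. \tag{3}$$

This is an equality if $r_t=r_{t-1}$. Otherwise $r_t=L_t$, so the candidate has value at least $r_t$. Hence

$$E[w(r_t)x_t\mid\cdot\,]\ge w(r_{t-1})\,x_t^-+r_t\big(w(r_t)-w(r_{t-1})\big).$$

The last term satisfies

$$r_t\int_{r_{t-1}}^{r_t}\frac{g'(u)}u\,du\ge g(r_t)-g(r_{t-1}),$$

which proves (3).

The agent follows $\pi_{t-1}$ at time $t-1$. By the Bellman equation, $x_t^-$ has conditional mean $x_{t-1}$ given everything up to the choice of $\pi_{t-1}$. So (3) yields $E[U_t]\le E[U_{t-1}]$.

Finally, $x_H=X\ge0$ and $w(r_H)\le1$, so $U_H\ge g(\max_tL_t)-X$. □

Taking $L_t=Y_t$ completes the proof of Theorem 2.3.

This rule may have a worst-case payoff below $Y_0$. The next example shows that the same is true of any rule whose shortfall for $g(y)=y$ is bounded by a constant below $1$.

**Proposition 4.2.** *For every $a\in(0,1)$ there is a game with $H=|\Pi|=|\Phi|=2$ in which every strategy with worst-case payoff at least $Y_0$ has $R^{\rm fix}_g\ge(1-a)^2$ for $g(y)=y$.*

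*Proof.* In the first step, $\phi_1$ moves to a state $s$ with probability $a$ and otherwise inflicts a loss. Opponent $\phi_2$ moves to $s$, by the same action, with probability $1-a$ and otherwise concedes a win.

At $s$, action $0$ wins against $\phi_1$ and loses against $\phi_2$. Action $1$ wins with probability $1-a$ against both. The base policies are the two constant actions, so $Y_0=a$, and the level at $s$ is $1-a$.

Obtaining $a$ against $\phi_1$ forces action $0$ at $s$. Against $\phi_2$ we then have $E[X]=a$ and $E[Y_1]=a+(1-a)^2$. □

## 5 Inaccurate Simulators and Small Opponent Sets

**Inaccurate simulators.** Suppose the agent knows $\delta$, the transitions and the policy sets, but its only information about payoffs is a $\delta$-accurate estimate of $V$. Shortfall is still measured against the true security level.

**Theorem 5.1.** *For $0\le\delta<1/2$ and $g(y)=y$, the optimal worst-case shortfall of such an agent is $2\delta+(1-2\delta)/e$, in each of the three senses.*

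*Proof.* Let $\hat Y_t$ be the estimated security level. Then $L_t=\max(0,\hat Y_t-\delta)$ is a certificate for the estimated minimax policy. Also $Y_t\le f(L_t)$, where $f(y)=\min(1,y+2\delta)$. We have

$$\Psi_f(y)=\begin{cases}2\delta+y\ln\big((1-2\delta)/y\big),&y\le1-2\delta,\\ 1-y,&y>1-2\delta.\end{cases}$$

The maximum is $2\delta+(1-2\delta)/e$. Theorem 4.1 with target $f$ and $a=0$ gives the upper bound.

For the lower bound, fix $\eta>0$. Use Theorem 3.1(2) to choose a game in which every strategy has $R^{\rm fix}_g\ge1/e-\eta$, and denote its payoff, values and levels by $X'$, $V'$ and $Y'_t$. Append a step in which the agent guesses $i\in\{1,\dots,K\}$, and set

$$X=(1-2\delta)X'+2\delta\,\mathbf 1[i=i^*].$$

The new base policies pair each old policy with each guess. Before the guess, $Y_t=(1-2\delta)Y'_t+2\delta$.

The estimate $(1-2\delta)V'+\delta$ is $\delta$-accurate for every $i^*$. Given this estimate, the agent's behavior does not depend on $i^*$. Choose $\phi$ and $t$ that witness its shortfall in the old game. Then choose an $i^*$ that it guesses with probability at most $1/K$ against $\phi$. This gives

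$$E[Y_t-X]\ge(1-2\delta)(1/e-\eta)+2\delta(1-1/K).$$

Let $\eta\to0$ and $K\to\infty$. □

**Small opponent sets.** Table 1 rules out any constant fraction of the security level when $\Phi$ may be arbitrarily large. For a fixed number of opponents, the best fraction can be found exactly. The case $m=1$ is the MDP guarantee.

**Theorem 5.2.** *Every game with $|\Phi|=m$ has a strategy with $E[X]\ge E[Y_\tau]/m$ for all $\phi\in\Phi$ and all stopping times $\tau$. For every $m$, the constant $1/m$ is best possible, even for $|\Pi|=2$, $H=2m$ and fixed times.*

*Proof.* Consider the finite zero-sum game in which the agent picks a pure strategy, and an adversary picks a pair $(\phi_i,\tau)$ and receives $E[Y_\tau/m-X]$. By the minimax theorem, it suffices to hold each mixed strategy of the adversary to at most zero.

Represent such a mixture as $(\phi_J,\tau_J)$. Here $J,\tau_1,\dots,\tau_m$ are independent, and the rule $\tau_i$ is drawn from the mixture's conditional law given opponent $\phi_i$ (arbitrarily if $\phi_i$ has probability zero). At each step, let the agent follow a policy attaining

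$$Z_t=\max_{\pi\in\Pi}E\big[V(\pi,\phi_J)(S_t)\mid\text{history}\big].$$

Then $Z_t\ge Y_t\ge0$ and $Z_H=X$. The chosen policy remains available at the next step, so $Z_t$ is a submartingale. Optional stopping gives

$$E[Y_{\tau_J}]\le\sum_{i=1}^mE[Z_{\tau_i}]\le m\,E[X].$$

For tightness, use $m$ rounds of switches, holds, attacks and passes as in Section 3, with the following opponents. Fix $\epsilon\in(0,1)$, and put $z_0=0$ and $z_j=\epsilon^{m-j+1}$ for $1\le j\le m$. After the agent's move in round $j$, let $\kappa$ be the latest round in which it switched, or $0$ if there is none. Opponent $\phi_i$ attacks with probability $1-z_\kappa$ if $i=j$, or if $i<j=\kappa$. Otherwise it passes.

Switching in round $j$ and then holding wins with probability $z_j$ against every opponent. Since $\phi_j$ passes before round $j$, the expected security level against $\phi_j$ at the start of that round is at least $z_j$.

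Now fix the strategy's seed. This fixes its sequence of moves, and we let $\kappa^*$ be the last switch in that sequence, or $0$ if there is none. The expected payoff against $\phi_i$ is

- $z_i$, if $i=\kappa^*$;
- $z_{\kappa^*}\le\epsilon z_i$, if $i>\kappa^*$;
- at most $z_iz_{\kappa^*}\le\epsilon z_i$, if $i<\kappa^*$.

Some $i$ has $\Pr(\kappa^*=i)\le1/m$. Against that opponent, $E[X]\le(1/m+\epsilon)z_i$. Let $\epsilon\to0$. □

## 6 Summary and Future Work

A switching agent can keep up with its security level when it faces chance alone, or an unknown opponent in a deterministic game. When both are present, monotone switching can lose almost everything, and in the worst case every strategy falls short by an amount approaching $1/e$. Randomizing the decision to accept a new record attains this bound, and likewise the optimal bound for every nondecreasing Lipschitz target. It requires no extra simulation.

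Several questions remain. Our fixed-time construction has exponential horizon, and we do not know how quickly the fixed-time shortfall approaches $1/e$ as the horizon grows. We have not determined the exact additive shortfall for a given number of opponents. The strategy in Theorem 5.2 uses the full game model, and it would be useful to attain $1/m$ from simulated payoff matrices alone. Finally, our results are worst-case statements, and the randomized rule has yet to be tested in real-time strategy games.
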